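# On closed forms and identities for the symbol error probability of polytopes

Claude

*Autonomous unpublished manuscript*

*Abstract*—The symbol error probability (SEP) of the 24-cell in Gaussian noise is shown to be a polynomial in the SEPs of simplex and biorthogonal signal sets at scaled signal-to-noise ratios. This identity, a planar counterpart, and the known formula for cubes account for all algebraic relations among the SEPs of regular convex polytopes. A finite test is also given for whether the SEP of a finite constellation has a closed form in elementary functions and the $Q$ function. For an equal-energy constellation spanning $n$ dimensions, a closed form requires at most $2^n$ points, exactly $2^n$ if the mean is zero, and no asymptotic power gain over binary phase-shift keying. Among binary linear codes and lattices, only direct sums of repetition codes and rectangular lattices have one.

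## I. INTRODUCTION

THE $n$-CUBE, which corresponds to binary phase-shift keying (BPSK) in each dimension, has a symbol error probability (SEP) in additive white Gaussian noise that is a polynomial in the $Q$ function. For the other regular convex polytopes (RCPs), the known exact expressions contain an unevaluated integral. Agrell and Karlsson [1] collected these expressions for polygons, simplices, and crosspolytopes, and derived one for the 24-cell. In this paper, we ask whether these integrals are really different functions, and whether any of them can be evaluated.

The 24-cell turns out to require no new function. Its SEP is a polynomial in those of BPSK, the triangle, the tetrahedron, the octahedron, and the 4-crosspolytope, at scaled signal-to-noise ratios (Theorem 4). The hexagon is similarly tied to the triangle. When these two polytopes and the cubes are set aside, the SEPs of all RCPs are algebraically independent, even if closed-form coefficients are allowed (Theorem 5).

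The method extends beyond RCPs, and it shows that a closed form is incompatible with efficient equal-energy signaling. If such a constellation spans $n$ dimensions, has zero mean, and has a closed-form SEP, then it has exactly $2^n$ points and its power efficiency is at most that of BPSK (Theorem 6). We also determine all binary linear codes and all lattices with a closed-form error probability. Equiprobable symbols and maximum likelihood detection are assumed throughout.

Earlier exact results include an integral representation for general constellations [2], a series for the $A_n$ lattices [3], and a product formula for group codes with orthogonal decision boundaries [4]. We know of no earlier characterization of the constellations that admit closed forms. Our tools are classical. Dissection into orthoschemes goes back to Schläfli [5] and was applied to Gaussian probabilities in [6]–[8]. The planar case of Theorem 4 is a form of the reciprocity relation for Owen's $T$ function [6]. Iterated integrals and their linear independence were studied in [9], [10]. The algebra in Section III adapts the method of Ax and Rosenlicht [11], [12]; related results on error functions appear in [13], [14].

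## II. THE SEP AS A SUM OVER FLAGS

Let $f$ be the standard Gaussian density, $Q(x)\triangleq\int_x^\infty f(t)\,dt$, and $\Phi\triangleq1-Q$. A *constellation* $\mathcal X$ is a set of $M\ge2$ points that affinely span $\mathbb R^n$, with minimum distance $d$ and mean energy $E_s$. The received vector is $\boldsymbol x+\boldsymbol Z/s$, where $\boldsymbol x\in\mathcal X$ and $\boldsymbol Z$ is standard Gaussian. The signal-to-noise ratio is then $\gamma=s^2E_s/2$. We write $P$ for the SEP and $D$ for differentiation with respect to $s$. As in [1], the power and spectral efficiencies are
$$G_b\triangleq\frac{d^2\log_2M}{4E_s},\qquad S\triangleq\frac{\log_2M}{n},$$
and both equal 1 for BPSK.

We call $\mathcal X$ *spherical* if all its points have the same energy, and we then denote its convex hull by $\Pi$. An equal-energy set that lies in a proper affine subspace is treated within that subspace, with its circumcenter as the origin. This cannot decrease $G_b$ or $S$.

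A (Delaunay) *face* is the convex hull of the points of $\mathcal X$ nearest to some vector. In the spherical case, these are the nonempty faces of $\Pi$, including $\Pi$ itself. A face $F$ has a circumcenter $\boldsymbol c_F$ in its affine hull and a circumradius $R_F$. Let $F^\perp$ be the linear space orthogonal to $F$, and write $F\prec G$ if $F$ is a facet of the face $G$. The Voronoi cells of the vertices of $F$ intersect in a polyhedron $\Omega_F$. Its affine hull is $\boldsymbol c_F+F^\perp$, and its facets are the $\Omega_G$ with $F\prec G$.

For $F\prec G$, define the signed height $h(F,G)$ by $\boldsymbol c_F-\boldsymbol c_G=h(F,G)\boldsymbol u$, where $\boldsymbol u$ is the outward unit normal of $G$ at $F$. A *flag* of a $k$-dimensional face $F$ is a chain $F_0\prec\dots\prec F_k=F$. Its heights $h_i=h(F_{i-1},F_i)$ satisfy
$$h_1\ge d/2,\qquad h_1^2+\dots+h_k^2=R_F^2,\tag{1}$$
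because $h_1$ is half the length of an edge and $R_{F_i}^2=R_{F_{i-1}}^2+h_i^2$.

A *word* $\langle h_1,\dots,h_k\rangle$ is a finite sequence of positive numbers, called *letters*. We work with formal complex linear combinations of words and denote concatenation by juxtaposition. For arbitrary real $h_i$, the same notation means $\operatorname{sgn}(h_1\cdots h_k)\langle|h_1|,\dots,|h_k|\rangle$. For each face $F$, let
$$\sigma_F\triangleq\sum_{\text{flags of }F}\langle h_1,\dots,h_k\rangle ,$$
which is the empty word $\langle\,\rangle$ if $F$ is a vertex.

With each word $w=\langle h_1,\dots,h_k\rangle$ we associate the function
$$I(w)(s)\triangleq\Pr\left\{\frac{Z_k}{h_k}<\dots<\frac{Z_1}{h_1}<s\right\},\tag{2}$$
where the $Z_i$ are independent standard Gaussian variables. We set $I(\langle\,\rangle)=1$ and extend $I$ linearly. Then
$$DI(\langle h\rangle w)=hf(hs)I(w)\tag{3}$$
for all real $h$, so these functions are entire. Splitting a product of two events (2) according to the order of all the variables gives $I(v)I(w)=I(v*w)$. Here the *shuffle product* $v*w$ is the sum of all interleavings of $v$ and $w$.

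*Lemma 1:* The linear functional $\langle h_1,\dots,h_k\rangle\mapsto h_1\cdots h_k/k!$ maps $\sigma_F$ to the volume of $F$. Furthermore, $I(\sigma_F)(0)$ equals the fraction $\alpha_F$ of a sufficiently small ball around $\boldsymbol c_F$, in the affine hull of $F$, that lies in $F$.

*Proof:* Almost everywhere, the indicator function of $F$ is the signed sum of those of the pyramids with apex $\boldsymbol c_F$ over its facets, the signs being those of the heights. By induction, it is the sum over all flags of the indicators of the orthoschemes $\operatorname{conv}\{\boldsymbol c_{F_0},\dots,\boldsymbol c_{F_k}\}$, with signs $\operatorname{sgn}(h_1\cdots h_k)$. In suitable orthonormal coordinates centered at $\boldsymbol c_F$, a nondegenerate orthoscheme is given by $0\le y_1/|h_1|\le\dots\le y_k/|h_k|\le1$. Its volume is $|h_1\cdots h_k|/k!$, and its solid angle at $\boldsymbol c_F$ is $I(\langle|h_1|,\dots,|h_k|\rangle)(0)$. □

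*Theorem 1:* For every constellation there are real numbers $a_F$, equal to 1 when $\dim F=n$, such that
$$M(1-P)=I(\sigma),\qquad\sigma\triangleq\sum_Fa_F\sigma_F.\tag{4}$$
If $\mathcal X$ is spherical, then all $a_F\ge0$ and $I(\sigma)(0)=1$. If in addition the origin is interior to $\Pi$, then $\sigma=\sigma_\Pi$.

*Proof:* For $s>0$, let $g_F(s)>0$ be the standard Gaussian measure of $s(\Omega_F-\boldsymbol c_F)$ in $F^\perp$. Thus $g_F=1$ if $\dim F=n$, and $M(1-P)=\sum_{\boldsymbol x\in\mathcal X}g_{\boldsymbol x}$.

For $F\prec G$ and $h=h(F,G)$, the facet $s(\Omega_G-\boldsymbol c_F)$ has outward normal $-\boldsymbol u$. The point of its hyperplane nearest to the origin is $s(\boldsymbol c_G-\boldsymbol c_F)=-sh\boldsymbol u$. The facet therefore moves outward with velocity $h$, and the Gaussian density integrates over it to $f(hs)g_G(s)$. Hence
$$Dg_F=\sum_{G:\,F\prec G}h(F,G)\,f(h(F,G)s)\,g_G .$$
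By (3) and downward induction on $\dim F$, we obtain $g_F=I(\tau_F)$, where
$$\tau_F=a_F\langle\,\rangle+\sum_{G:\,F\prec G}\langle h(F,G)\rangle\tau_G\tag{5}$$
and $a_F$ is a constant of integration. Expanding $\sigma=\sum_{\boldsymbol x}\tau_{\boldsymbol x}$ by (5) gives (4).

In the spherical case, $\Omega_F$ is a cone in $F^\perp$. Then $g_F(s)=\Pr\{s\boldsymbol c_F+\boldsymbol Z_F\in\Omega_F\}$, where $\boldsymbol Z_F$ is standard Gaussian in $F^\perp$. This expression is analytic in $s$, so it equals $I(\tau_F)$ on the whole real line. Consequently, $a_F=\lim_{s\to-\infty}g_F(s)\ge0$. Since the Voronoi cells tile $\mathbb R^n$, we also have $I(\sigma)(0)=1$.

Finally, suppose that the origin is interior and $F\ne\Pi$. Then $\boldsymbol c_F\ne\boldsymbol0$, and $\boldsymbol y\cdot\boldsymbol c_F=\max_{\boldsymbol x\in\mathcal X}\boldsymbol y\cdot\boldsymbol x\ge0$ for all $\boldsymbol y\in\Omega_F$. Hence $g_F(s)\le\Phi(s\|\boldsymbol c_F\|)$, which gives $a_F=0$. □

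## III. CLOSED FORMS

A *closed-form field* is a field $L=\mathbb C(s,\theta_1,\dots,\theta_m)$ of meromorphic functions on a disk, in which each $\theta_j$ is either

- algebraic over $\mathbb C(s,\theta_1,\dots,\theta_{j-1})$, or
- equal to $e^u$, $\log u$, $Q(u)$, or $Q^{-1}(u)$, on any branch, for some $u$ in that field.

A function has a *closed form* if it belongs to such a field on some disk. This covers all finite nested expressions in algebraic, exponential, trigonometric, and error functions and their inverses, with arbitrary constants. It is immaterial whether $s$ or $\gamma$ is taken as the variable.

Fix a finite set $H$ of letters. By enlarging $L$ and shrinking the disk, we may assume that the functions $Q(hs)$, $h\in H$, are among the generators. Let $U$ consist of the arguments of the $Q$ steps and the results of the $Q^{-1}$ steps. We may further assume that $f(u)\in L$ for all $u\in U$. Then $L$ is closed under $D$, and we say that it is *adapted* to $H$.

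We use four known facts. A *derivation* is an additive map that obeys the product rule, and $[\cdot,\cdot]$ denotes the commutator.

- **(F1)** (Liouville, see [15].) The function $Q$ is not elementary.
- **(F2)** ([12, Prop. 4].) Let $L$ be a finitely generated extension of a field $K$ of characteristic zero. Let $y,v_1,\dots,v_r\in L$ with $v_i\ne0$, and let $c_1,\dots,c_r\in K$ be linearly independent over $\mathbb Q$. If $\delta y+\sum c_i\,\delta v_i/v_i=0$ for every derivation $\delta$ of $L$ that vanishes on $K$, then $y$ and all $v_i$ are algebraic over $K$.
- **(F3)** (Ostrowski, see [16].) Let $L\supset\mathbb C$ be a field of meromorphic functions on a disk, closed under $D$. If finitely many meromorphic functions with derivatives in $L$ are algebraically dependent over $L$, then a nontrivial $\mathbb C$-linear combination of them lies in $L$.
- **(F4)** (Ree [17], see [18, Th. 3.1].) Call a combination of words *decomposable* if it is a linear combination of shuffle products of two nonempty words. A combination of words of length $k\ge2$ is decomposable if and only if it is orthogonal to every iterated commutator of $k$ letters. Here commutators are formed by concatenation, and the bilinear form makes the words orthonormal.

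*Lemma 2:* A closed-form field $L$ adapted to $H$ has $\mathbb C$-linear derivations $\partial_h$, $h\in H$, that commute with each other and with $D$, and that satisfy, for all $l\in H$,
$$\partial_hf(ls)=0,\qquad\partial_h\Phi(ls)=\begin{cases}1,&l=h,\\0,&l\ne h.\end{cases}$$

*Proof:* Let $K$ be the field generated over $\mathbb C(s)$ by the $f(hs)$, $h\in H$. Let $\mathcal D$ be the finite-dimensional $L$-vector space of derivations of $L$ that vanish on $K$. It is closed under $\delta\mapsto[D,\delta]$.

Call $(u,v)\in L^2$ an *exponential pair* if $v\ne0$ and $Dv=v\,Du$. Define the $L$-linear functionals
$$\varepsilon_{u,v}(\delta)\triangleq\frac{\delta v}{v}-\delta u,\qquad\eta_u(\delta)\triangleq\delta\Phi(u)-f(u)\,\delta u,$$
the first for exponential pairs and the second for $u\in U$. Let $\mathcal E\subseteq\mathcal D$ be the common kernel of all $\varepsilon_{u,v}$. We first show that the $\eta_{hs}$, $h\in H$, are linearly independent on $\mathcal E$.

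A direct calculation shows that each $\omega=\varepsilon_{u,v}$ and each $\omega=\eta_{hs}$ satisfies
$$D(\omega(\delta))=\omega([D,\delta]),\qquad\delta\in\mathcal D.\tag{6}$$
A minimal relation $\sum\lambda_i\omega_i=0$ among such functionals, with $\lambda_1=1$, has constant coefficients. Otherwise, (6) would give the shorter relation $\sum(D\lambda_i)\omega_i=0$.

Suppose that the $\eta_{hs}$ are dependent on $\mathcal E$. Together with a maximal independent family of functionals $\varepsilon_{u,v}$, they are then dependent on $\mathcal D$. Thus
$$\sum_h\beta_h\eta_{hs}+\sum_ic_i\varepsilon_{u_i,v_i}=0$$
with complex coefficients, where not all $\beta_h$ vanish. Exponential pairs form a group, and $\varepsilon_{u+u',vv'}=\varepsilon_{u,v}+\varepsilon_{u',v'}$. By passing to a basis of the additive group generated by the $c_i$, we may therefore take the $c_i$ to be independent over $\mathbb Q$. By (F2), all $v_i$ and $y=\sum\beta_h\Phi(hs)-\sum c_iu_i$ are algebraic over $K$. Differentiating $y$ gives
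$$\sum_h\beta_hhf(hs)=Dy+\sum_ic_i\frac{Dv_i}{v_i}.\tag{7}$$
Taking the trace down to $K$ replaces $y$ by its trace and $v_i$ by its norm, and multiplies the left side by a positive integer. We may thus assume that $y,v_i\in K$ in (7).

The functions $e^{-\lambda s^2/2}$ with distinct $\lambda\ge0$ are linearly independent over $\mathbb C(s)$. Multiplying each of them by $\lambda$ therefore defines a $\mathbb C(s)$-linear derivation $\vartheta$ of $K$, which commutes with $D$. Since $\vartheta(Dv/v)=D(\vartheta v/v)$, applying $\vartheta$ to (7) gives $\sum\beta_hh^3f(hs)\in DK$. The space $DK$ is invariant under $\vartheta$, and the $f(hs)$ are eigenvectors with distinct eigenvalues. Hence $f(hs)\in DK$ for some $h$, which contradicts (F1). This proves the independence.

Next, the $\eta_u$, $u\in U$, span the dual of $\mathcal E$. Indeed, an element of $\mathcal E$ in their common kernel annihilates $\theta_1,\dots,\theta_m$ in turn and is therefore zero. Complete the $\eta_{hs}$ to a basis chosen among the $\eta_u$, and consider the dual basis of $\mathcal E$. Let $\partial_h$ be its member corresponding to $\eta_{hs}$.

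For $\delta_1,\delta_2\in\mathcal E\cup\{D\}$, we have $\delta_iv=v\,\delta_iu$ for every exponential pair. It follows that $[\delta_1,\delta_2]\in\mathcal E$. It also follows that $\delta_if(u)=-uf(u)\,\delta_iu$ for $u\in U$, whence
$$\eta_u([\delta_1,\delta_2])=\delta_1(\eta_u(\delta_2))-\delta_2(\eta_u(\delta_1)).$$
The basis functionals are 0 or 1 on the dual basis and 0 on $D$. The right side therefore vanishes for these choices, so all the commutators in question are zero. □

*Theorem 2:* Let each of $b_1,\dots,b_r$ be a combination of words of a single length, at least 2. If no nontrivial linear combination of them is decomposable, then $I(b_1),\dots,I(b_r)$ are algebraically independent over every closed-form field.

*Proof:* We consider words over a finite set $H$ that contains all the letters involved, and a field $L$ adapted to $H$. For each $k\ge1$, choose a basis $B_k$ of a complement to the decomposable elements of length $k$. Let $B_1$ consist of the letters, and let the other $B_k$ contain the given $b_i$. Every word of length at most $k$ is a shuffle polynomial in $B_1\cup\dots\cup B_k$. Hence the field
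$$L_k\triangleq L\big(I(b):b\in B_2\cup\dots\cup B_k\big)$$
contains $I(w)$ for all such words and is closed under $D$. We prove by induction that its displayed generators are algebraically independent over $L$. For $k=1$ there are none.

Assume the claim for $k$. Let $\rho_h$ be the linear map that deletes the last letter of a word ending in $h$ and sends all other words to zero. It obeys the product rule for the shuffle product. By the induction hypothesis, we can extend $\partial_h$ to $L_k$ by setting
$$\partial_hI(b)=I(\rho_hb)\tag{8}$$
on the generators. By Lemma 2 and the product rule, (8) then holds for all words of length at most $k$. Together with (3), this gives
$$\partial_hDI(w)=DI(\rho_hw)\tag{9}$$
for words of lengths $2,\dots,k+1$. In particular, $\partial_h$ commutes with $D$ on $L_k$.

If the claim fails for $k+1$, then (F3) yields a nonzero $b$ in the span of $B_{k+1}$ such that $I(b)\in L_k$. By (9), $\partial_hI(b)-I(\rho_hb)$ is constant. Applying $k\ge1$ further derivations shows that $\partial_{h_1}\cdots\partial_{h_{k+1}}I(b)$ is the coefficient of $\langle h_1,\dots,h_{k+1}\rangle$ in $b$.

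An iterated commutator of $k+1$ derivations $\partial_h$ is itself a derivation. It vanishes on $L$ by Lemma 2, and on the generators of $L_k$ by (8), since their lengths are at most $k$. It therefore annihilates $I(b)$. Thus $b$ is orthogonal to all iterated commutators of $k+1$ letters. By (F4), $b$ is decomposable, which contradicts the choice of $B_{k+1}$. □

A combination of words is called *symmetric* if any two words that differ only in the order of their letters have the same coefficient. This gives a finite test for closed forms.

*Theorem 3:* The SEP of a constellation has a closed form if and only if $\sigma$ in (4) is symmetric. In that case, it is a polynomial of degree at most $n$ in finitely many functions $Q(hs)$.

*Proof:* The shuffle product of $k$ letters is the sum of their $k!$ orderings. The symmetric elements are therefore exactly the shuffle polynomials in letters, and $I$ maps them to polynomials in the $\Phi(hs)$.

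Conversely, let $I(\sigma)\in L$, where $L$ is adapted to the letters of $\sigma$. Write $\sigma$ as a shuffle polynomial in $B_1\cup\dots\cup B_n$. The images of $B_2\cup\dots\cup B_n$ are algebraically independent over $L$ by Theorem 2. The $\Phi(hs)$ are algebraically independent over $\mathbb C$, because the $\partial_h$ act on them as partial derivatives. Hence the polynomial involves only $B_1$. □

## IV. REGULAR POLYTOPES

All flags of an RCP give the same word $w$, and all heights are positive. If each vertex belongs to $\nu$ flags, Theorem 1 reduces to
$$1-P=\nu I(w)(s).\tag{10}$$
By (1), the squared letters are the differences between the squared circumradii of successive faces. They are listed in Table I, which is computed from the radii in [5]; see also [1, Tab. I].

**TABLE I.** Words of all RCPs with $d=2$. The last column is the ratio of the largest to the smallest squared letter, and $\varphi=(1+\sqrt5)/2$.

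| RCP | $\nu$ | $h_1^2,\dots,h_n^2$ | Ratio |
|---|---|---|---|
| $M$-polygon, $M\ge5$ | 2 | $1,\ \cot^2\frac\pi M$ | $\cot^2\frac\pi M$ |
| dodecahedron | 6 | $1,\ \frac{\varphi^3}{\sqrt5},\ \frac{\varphi^5}{\sqrt5}$ | $\approx4.96$ |
| icosahedron | 10 | $1,\ \frac13,\ \frac{\varphi^4}3$ | $\approx6.85$ |
| 24-cell | 48 | $1,\ \frac13,\ \frac23,\ 2$ | 6 |
| 120-cell | 24 | $1,\ \frac{\varphi^3}{\sqrt5},\ \frac{\varphi^5}{\sqrt5},\ \varphi^8$ | $\approx46.98$ |
| 600-cell | 120 | $1,\ \frac13,\ \frac16,\ \frac{\varphi^6}2$ | $\approx53.83$ |
| $n$-cube | $n!$ | $1,\dots,1$ | 1 |
| $n$-crosspolytope, $n\ge3$ | $2^{n-1}(n-1)!$ | $1,\ \frac13,\dots,\frac2{(n-1)n},\ \frac2n$ | $\frac{n(n-1)}2$ |
| $n$-simplex | $n!$ | $1,\ \frac13,\dots,\frac2{n(n+1)}$ | $\frac{n(n+1)}2$ |

The squared letters of the 24-cell are proportional to $3,1,2,6$, and those of the 4-crosspolytope to $6,2,1,3$. These two polytopes are the cells of dual regular honeycombs, so they are built from the same orthoscheme, traversed in opposite directions. The same is true of the hexagon and the triangle.

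Let $C(\gamma)\triangleq1-P(\gamma)$, with subscripts B for BPSK, tri, hex, tet, and oct for the triangle, hexagon, tetrahedron, and octahedron, and 16 and 24 for the 16-cell (4-crosspolytope) and the 24-cell.

*Theorem 4:* For all $\gamma\ge0$,
$$C_{\rm hex}(\gamma)=2C_{\rm B}\!\left(\tfrac\gamma4\right)C_{\rm B}\!\left(\tfrac{3\gamma}4\right)-C_{\rm tri}(\gamma),\tag{11}$$
$$\begin{aligned}C_{24}(\gamma)={}&8\,C_{\rm B}\!\left(\tfrac\gamma4\right)C_{\rm tet}\!\left(\tfrac{3\gamma}4\right)-12\,C_{\rm tri}\!\left(\tfrac\gamma3\right)C_{\rm tri}\!\left(\tfrac{2\gamma}3\right)\\&+6\,C_{\rm oct}\!\left(\tfrac\gamma2\right)C_{\rm B}\!\left(\tfrac\gamma2\right)-C_{16}(\gamma).\end{aligned}\tag{12}$$

*Proof:* We use the reversal rule for iterated integrals,
$$\sum_{k=0}^n(-1)^kI(\langle h_1,\dots,h_k\rangle)\,I(\langle h_n,\dots,h_{k+1}\rangle)=0.\tag{13}$$
To verify it, let $Y_i=Z_i/h_i$, and let $p_j$ be the probability that all $Y_i<s$ and $Y_1>\dots>Y_j<\dots<Y_n$. With $p_0=p_{n+1}=0$, the $k$th product in (13) equals $p_k+p_{k+1}$, so the sum telescopes.

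By (10), a word $w$ proportional to that of an RCP satisfies $I(w)=C(s^2\sum h_i^2/2)/\nu$. Take the squared letters $3,1,2,6$ and $s^2=\gamma/6$. By Table I, the five products in (13) are
$$\frac{C_{16}(\gamma)}{48},\quad\frac{C_{\rm B}(\frac\gamma4)C_{\rm tet}(\frac{3\gamma}4)}{6},\quad\frac{C_{\rm tri}(\frac\gamma3)C_{\rm tri}(\frac{2\gamma}3)}{4},\quad\frac{C_{\rm oct}(\frac\gamma2)C_{\rm B}(\frac\gamma2)}{8},\quad\frac{C_{24}(\gamma)}{48},$$
which proves (12). The squared letters $1,3$ with $s^2=\gamma/2$ give (11). □

At $\gamma=0$, (12) reads $1/24=1-4/3+1/2-1/8$. The next theorem shows that there are no further identities.

*Theorem 5:* Let $\Pi$ range over all RCPs of dimension $n\ge2$, up to similarity, except the cubes (including the square), the hexagon, and the 24-cell. Let $\lambda$ range over the positive numbers. Then the functions $P_\Pi(\lambda\gamma)$ are algebraically independent over every closed-form field.

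*Proof:* Put $\gamma=s^2/2$ and scale $\Pi$ to energy $\lambda$, with word $w_{\Pi,\lambda}$. Then $P_\Pi(\lambda\gamma)=1-\nu I(w_{\Pi,\lambda})$. By Theorem 2, it suffices to show that no nontrivial combination of these words is decomposable.

By Table I, the first letter of each such word does not recur in it. The word therefore has coefficient 1 in the commutator $[\dots[[h_1,h_2],h_3],\dots,h_n]$, where it is the only term beginning with $h_1$. By (F4), it is not decomposable.

A shuffle product preserves the multiset of letters. Hence the part of a decomposable element with any given multiset of letters is again decomposable, and it remains to check that our words have distinct multisets. The multiset determines $n$, the sum of squares $\lambda$, and the ratio in Table I. In a given dimension, the only RCPs with equal ratios are the triangle and the hexagon, and the 4-crosspolytope and the 24-cell. One member of each pair has been excluded. □

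For example, the SEP of the icosahedron cannot be obtained algebraically from closed forms and the SEPs of other RCPs, at any multiples of $\gamma$. The same holds for the dodecahedron, the 120-cell, and the 600-cell.

## V. EQUAL-ENERGY CONSTELLATIONS

We first show that the symmetry of $\sigma$ is inherited by the faces. This step does not require equal energies.

*Lemma 3:* Suppose that the SEP of a constellation has a closed form, and that there is a face of dimension $k\ge1$ and circumradius $R$. Then
$$\sigma_{k,R}\triangleq\sum_{\dim F=k,\ R_F=R}g_F(1)\,\sigma_F$$
is symmetric and nonzero, all its letters occur in $\sigma$, and
$$R^2\ge kd^2/4.\tag{14}$$

*Proof:* By (5), the part of $\sigma$ consisting of words of length at least $k$ is $\sum_{\dim F=k}\sigma_F\tau_F$. Apply to it the linear map $vw\mapsto I(w)(1)\,v$, where $v$ is the prefix of length $k$. The result is $\sum_{\dim F=k}g_F(1)\sigma_F$. It is symmetric by Theorem 3, and it contains only letters of $\sigma$. By (1), $\sigma_{k,R}$ is the part in which the squared letters sum to $R^2$, so it has the same two properties.

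Since all $g_F(1)>0$, the volume functional of Lemma 1 is positive on $\sigma_{k,R}$. Hence some word has a nonzero coefficient. By symmetry, each letter of this word is the first letter of a word in some $\sigma_F$, and is thus at least $d/2$. This gives (14). □

*Theorem 6:* Suppose that the SEP of a spherical constellation spanning $\mathbb R^n$ has a closed form. Then $M\le2^n$, with equality if and only if the origin is interior to $\Pi$. In particular, $M=2^n$ if the constellation has zero mean. Furthermore,
$$G_b\le S\le1,$$
and $G_b=1$ only for the $n$-cube.

*Proof:* By Theorem 3, the part of $\sigma$ of length $k$ is symmetric. Its image under $I$ is therefore a homogeneous polynomial of degree $k$ in functions $\Phi(hs)$. Each of these equals $1/2$ at $s=0$ and tends to 1 as $s\to\infty$. The limit of the polynomial is thus $2^k$ times its value at zero. By Lemma 1 and Theorem 1, that value is
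$$q_k\triangleq\sum_{\dim F=k}a_F\alpha_F\ge0 .$$
Since $I(\sigma)(0)=1$ and $P\to0$ as $s\to\infty$, (4) gives
$$\sum_{k=0}^nq_k=1,\qquad\sum_{k=0}^n2^kq_k=M.$$
Hence $M\le2^n$, with equality exactly when $q_n=\alpha_\Pi=1$, that is, when the origin is interior.

Applying (14) to $\Pi$ gives $E_s\ge nd^2/4$, which is the inequality $G_b\le S$.

If $G_b=1$, then $M=2^n$ and $E_s=nd^2/4$. Thus $\sigma=\sigma_\Pi$, and by symmetry and (1) its only letter is $d/2$. For an edge of length $2R$, the element $\sigma_{1,R}$ is a positive multiple of $\langle R\rangle$, so Lemma 3 shows that all edges have length $d$. Every two-dimensional face is then inscribed and equilateral, hence regular. If its circumradius is $R$ and its inradius is $l$, then $\sigma_{2,R}$ is a positive multiple of $\langle d/2,l\rangle$. Therefore $l=d/2$, and the face is a square.

It remains to note that a polytope whose two-dimensional faces are all rectangles is a rectangular box. Since these faces are centrally symmetric, the polytope is a zonotope, that is, a sum of pairwise nonparallel segments [19, Sec. 7.3]. For any two of the segments, the sum of all segments parallel to their plane is a translate of a two-dimensional face. As this face is a rectangle, the two segments are orthogonal. In our case all edges are equal, so $\Pi$ is a cube. □

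Among the RCPs with $n\ge2$, only the cubes have $2^n$ vertices, so they alone have closed-form SEPs. Theorem 6 excludes the 240 minimal vectors of the $E_8$ lattice in the same way. It also settles the case of linear codes.

*Corollary 1:* Let a binary linear code of dimension $k\ge1$, with no identically zero coordinate, be transmitted by BPSK. Its word error probability has a closed form if and only if the code is a direct sum of repetition codes, up to the order of the coordinates.

*Proof:* Each signal coordinate is a nontrivial character of the message group $\mathbb F_2^k$, determined by a column of the generator matrix. Such characters have zero mean, and distinct ones are linearly independent. The constellation therefore has zero mean, and the dimension $n$ of its span is the number of distinct columns. If the error probability has a closed form, then $n=k$ by Theorem 6. The distinct columns then form a basis of $\mathbb F_2^k$, so the code is a direct sum of repetition codes. Conversely, the constellation of such a code is a box, for which $1-P$ is a product of functions $\Phi(hs)$. □

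The condition $M=2^n$ is not sufficient, and boxes are not the only constellations with closed forms. Consider four points on the unit circle, with the origin in the interior of their convex hull and central angles $2\psi_1,\dots,2\psi_4$. Here $\sigma=2\sum_i\langle\sin\psi_i,\cos\psi_i\rangle$, which is symmetric if and only if two of the central angles add up to $\pi$. For the phases $0^\circ,60^\circ,180^\circ,270^\circ$, we obtain
$$1-P=\tfrac12\Phi\big(\sqrt{\gamma/2}\big)\Phi\big(\sqrt{3\gamma/2}\big)+\tfrac12\Phi\big(\sqrt\gamma\big)^2 .$$
The case $M<2^n$ occurs as well. A right triangle with legs $2h$ and $2l$ has $\sigma_\Pi=2\langle h,l\rangle+2\langle l,h\rangle$. The other terms of $\sigma$ have length at most one, so its SEP has a closed form.

## VI. UNEQUAL ENERGIES AND LATTICES

When the energies are arbitrary, a closed form still rules out any bounded decision region smaller than that of the cubic lattice with the same minimum distance.

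*Theorem 7:* If the SEP of a finite constellation in $\mathbb R^n$ has a closed form, then every bounded Voronoi cell has volume at least $d^n$.

*Proof:* Karasev [20, Th. 1.1], following an argument of Rogers, proved the following. Suppose that an $n$-dimensional convex polytope contains the origin and that, for $k=1,\dots,n$, the affine hull of each face of codimension $k$ is at distance at least $\sqrt k$ from the origin. Then its volume is at least $2^n$.

A face of codimension $k$ of the Voronoi cell of $\boldsymbol x$ equals $\Omega_F$ for a $k$-dimensional face $F$ with vertex $\boldsymbol x$. Its affine hull is at distance $R_F$ from $\boldsymbol x$, and $R_F\ge\sqrt k\,d/2$ by (14). The result follows by scaling. □

For lattices, the classification is complete. The error probability of a full-rank lattice $\Lambda\subset\mathbb R^n$ is the probability that $\boldsymbol Z/s$ falls outside the Voronoi cell of the origin.

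*Theorem 8:* The error probability of $\Lambda$ has a closed form if and only if $\Lambda$ has an orthogonal basis.

*Proof:* Sufficiency is clear, since the Voronoi cell is then a box. For necessity, note that $g_F$, $\tau_F$, and $\sigma_F$ are invariant under lattice translations. The proofs of (4), Theorem 3, and Lemma 3 therefore apply with $M=1$, if the sums defining $\sigma$ and $\sigma_{k,R}$ run over the finitely many translation classes of faces.

Let $\boldsymbol x,\boldsymbol y,\boldsymbol z$ be consecutive vertices of a two-dimensional face $F$. The lattice point $\boldsymbol x+\boldsymbol z-\boldsymbol y$ lies in the plane of $F$ and satisfies
$$\|\boldsymbol x+\boldsymbol z-\boldsymbol y-\boldsymbol c_F\|^2=R_F^2+2(\boldsymbol x-\boldsymbol y)\cdot(\boldsymbol z-\boldsymbol y).$$
No lattice point lies inside the circumcircle of $F$, and those on it are vertices of $F$. Thus no angle of $F$ is obtuse, and a right angle forces a fourth vertex. It follows that $F$ is an acute triangle or a rectangle.

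The linear functional $\langle h,l\rangle\mapsto\arctan(h/l)-\pi/4$ vanishes on symmetric elements, including $\sigma_F$ for a rectangle. In an acute triangle, each side belongs to two flags, for which $\arctan(h_1/h_2)$ is the opposite angle. The functional then takes the value $2(\pi-3\pi/4)>0$ on $\sigma_F$. Since each $\sigma_{2,R}$ is symmetric and its weights $g_F(1)$ are positive, there are no triangles.

As in the proof of Theorem 6, an $n$-dimensional face is therefore a box. Its edge vectors generate a rectangular sublattice, under which the translates of the box tile $\mathbb R^n$. These translates are faces, so they contain no lattice points other than their vertices. Hence the sublattice is all of $\Lambda$. □

For RCPs, binary linear codes, and lattices, a closed form thus occurs only when detection separates into independent one-dimensional decisions. The other planar examples in Section V all have inequivalent points. It is natural to ask whether a finite constellation with a transitive symmetry group and a closed-form SEP must be a box. By Theorem 6 it has $2^n$ points, but we have not been able to decide the question.

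## REFERENCES

[1] E. Agrell and M. Karlsson, "On the symbol error probability of regular polytopes," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, pp. 3411–3415, 2011; arXiv:1003.1257.

[2] A. Rajan and C. Tepedelenlioglu, "A new representation for the symbol error rate," arXiv:1206.3189, 2012.

[3] R. McKilliam, R. Subramanian, E. Viterbo, and I. V. L. Clarkson, "On the error performance of the $A_n$ lattices," arXiv:1111.6334, 2011.

[4] E. Biglieri and E. Viterbo, "Line codes generated by finite Coxeter groups," arXiv:1707.08932, 2017.

[5] H. S. M. Coxeter, *Regular Polytopes*, 3rd ed. Dover, 1973.

[6] D. B. Owen, "Tables for computing bivariate normal probabilities," *Ann. Math. Statist.*, vol. 27, pp. 1075–1090, 1956.

[7] H. Ruben, "Probability content of regions under spherical normal distributions, I," *Ann. Math. Statist.*, vol. 31, pp. 598–618, 1960.

[8] T. Miwa, A. J. Hayter, and S. Kuriki, "The evaluation of general non-centred orthant probabilities," *J. Roy. Statist. Soc. B*, vol. 65, pp. 223–234, 2003.

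[9] K.-T. Chen, "Iterated path integrals," *Bull. Amer. Math. Soc.*, vol. 83, pp. 831–879, 1977.

[10] M. Deneufchâtel, G. H. E. Duchamp, Hoang Ngoc Minh, and A. I. Solomon, "Independence of hyperlogarithms over function fields via algebraic combinatorics," arXiv:1101.4497, 2011.

[11] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, pp. 252–268, 1971.

[12] M. Rosenlicht, "On Liouville's theory of elementary functions," *Pacific J. Math.*, vol. 65, pp. 485–492, 1976.

[13] M. F. Singer, B. D. Saunders, and B. F. Caviness, "An extension of Liouville's theorem on integration in finite terms," *SIAM J. Comput.*, vol. 14, pp. 966–990, 1985.

[14] R. Jaoui and J. Kirby, "Integration in finite terms and exponentially algebraic functions," arXiv:2510.26248, 2025.

[15] M. Rosenlicht, "Integration in finite terms," *Amer. Math. Monthly*, vol. 79, pp. 963–972, 1972.

[16] E. R. Kolchin, "Algebraic groups and algebraic dependence," *Amer. J. Math.*, vol. 90, pp. 1151–1164, 1968.

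[17] R. Ree, "Lie elements and an algebra associated with shuffles," *Ann. of Math.*, vol. 68, pp. 210–220, 1958.

[18] C. Reutenauer, *Free Lie Algebras*. Oxford Univ. Press, 1993.

[19] G. M. Ziegler, *Lectures on Polytopes*. Springer, 1995.

[20] R. Karasev, "Rogers's proof of Vaaler's theorem," arXiv:2505.16247, 2025.
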